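# One More Sample than Parameters Identifies a Deep ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random noiseless examples determine the weights of a neural network? For analytic models, one more than the number of parameters is enough. That argument fails for ReLU networks, because each label is produced by one of exponentially many affine pieces and the learner is not told which. For deep ReLU networks, existing guarantees from a finite sample exclude only competitors close to the truth. We treat the labels as a mixture with hidden assignments and adapt the checksum idea of mixture matrix completion. First, we give a deterministic condition on the activation patterns under which no other network of the same architecture fits the data. Second, we show that for a random normalized network of any fixed depth, with $P$ parameters up to rescaling, $P+1$ Gaussian samples satisfy this condition with high probability, whereas $P-1$ samples never suffice. Third, we show that every two further samples correct one adversarial label, up to a constant fraction of the labels.

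## 1 Introduction

A *teacher* network labels $n$ random inputs, and a *student* of the same architecture fits the labels exactly. We ask how large $n$ must be before the student has to be the teacher.

**Related Work.** For real-analytic models with $P$ parameters, $2P+1$ generic measurements separate all distinguishable parameters [4], and $P+1$ random ones determine a fixed target [5]. These results use analyticity in an essential way.

For deep ReLU networks, global identifiability has been studied when the whole function is known [6, 7, 8] or can be queried adaptively [9]. From a finite sample, Stock and Gribonval [10] and Bona-Pellissier, Malgouyres and Bachoc [11] obtain *local* identifiability. These two papers are the closest to ours.

With one hidden layer, no fixed finite set of inputs works for all teachers, although one can be designed for a given irreducible teacher [12]. Polynomially many Gaussian inputs suffice when the hidden weight vectors are linearly independent [13]. Pseudodimension bounds [14] apply at every depth, but give small error rather than identification.

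This leaves open how many random samples identify a ReLU network globally. To our knowledge, the answer was not known with one hidden layer, and no bound was known with two or more.

**Paper contributions.** In mixture matrix completion [1], each entry comes from one of several low-rank matrices. The key idea there, which builds on [2], is that some observations reduce the candidates to finitely many and the remaining ones act as a *checksum*: generic data pass it only under the true assignment. We use this idea, though none of the theorems of [1], with activation patterns as the hidden assignments.

- **Identifiability conditions.** We give a condition for global identifiability that involves only the teacher's activation patterns (Theorem 1).
- **Sample complexity.** For random normalized teachers of any fixed depth, the threshold is $P$ or $P+1$ (Theorem 2). With one hidden layer, the width may be any polynomial in the input dimension, and larger still.
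- **Robustness.** The guarantee tolerates adversarial deletion or corruption of labels.

The results are information-theoretic. We do not give an efficient algorithm.

## 2 Motivating Applications

**Teacher–student learning.** Above our threshold, every global minimizer of the squared training loss is the teacher, up to the usual symmetries. Any remaining failure to recover it is a failure of optimization.

**Model extraction.** Known attacks choose their queries to locate the boundaries between affine pieces [9]. Our result shows that a passive record of $P+1$ exact outputs already determines the weights.

## 3 Problem Statement

A network has input dimension $d$ and $L$ hidden layers of width $w$:
$$h^0=x,\qquad z^\ell=W_\ell h^{\ell-1}+b^\ell,\qquad h^\ell=(z^\ell)_+,\qquad f(x)=W_{L+1}h^L+b^{L+1}\in\mathbb R .$$
Two networks are *equivalent* if they differ by permuting neurons within layers and rescaling neurons by positive factors. After removing the $Lw$ scalings, the number of parameters is
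$$P=dw+(L-1)w^2+w+1 .$$
The samples $(x_i,f(x_i))_{i\le n}$ *identify* the teacher $f$ if every network of this architecture that fits them is equivalent to $f$. Nothing else is assumed about the student.

The *pattern* of $x$ is the array of bits $s^\ell_k=\mathbf 1[z^\ell_k>0]$. Define row vectors by backpropagation, where $\circ$ is the entrywise product:
$$\delta^{L+1}=1,\qquad u^{\ell}=\delta^{\ell+1}W_{\ell+1},\qquad \delta^\ell=s^\ell\circ u^\ell .$$
Then $f(x)=u^0x+\sum_{\ell=1}^{L+1}\delta^\ell b^\ell$. We call the gradient $u^0$ together with the intercept $\sum_\ell\delta^\ell b^\ell$ the *affine piece* at $x$. Once the pattern is frozen, the affine piece is a polynomial in the parameters.

### 3.1 The Subtleties of Hidden Patterns

A student can fit the labels using the wrong patterns.

**Example 1.** Let $d=2$ and $L=w=1$, so $P=4$. The networks
$$f(x)=(x_1)_+,\qquad f'(x)=3-(3-x_1-x_2)_+$$
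both take the values $0,1,2,3$ at $(-1,1),(1,0),(2,0),(3,1)$. Each is locally the only solution, because one inactive sample fixes the output bias and three active samples fix the neuron. Both solutions survive small perturbations of the data. Thus local identifiability does not exclude false networks, even generically.

## 4 Main Theoretical Results

Let $d,w\ge2$. Our first assumption holds almost surely whenever the teacher and inputs have a joint density.

> **(A1)** The teacher's parameters and the coordinates of $x_1,\dots,x_n$ are algebraically independent over $\mathbb Q$.

For $I\subseteq[n]$, freeze the teacher's patterns at the samples in $I$. Let $\rho(I)$ be the generic rank of the Jacobian of their affine pieces with respect to the parameters. It depends only on the patterns.

Call $(s^1_k,\dots,s^L_k)$ the $k$th *chain*, and call $\chi^\ell_k=s^\ell_k s^{\ell+1}_k\cdots s^L_k$ its *tails*. A function on $\{0,1\}^{L\times w}$ is *additive* if it is a constant plus a linear combination of tails.

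Put $g=\max\{2,\lceil w/(d-1)\rceil\}$ if $L\ge2$, and $g=2$ if $L=1$. A function is *simple* if there is a set of at most $g+2$ chains such that every assignment of their bits makes it additive.

> **Theorem 1.** Let A1 hold, and suppose that the teacher's patterns at $x_1,\dots,x_n$ satisfy:
>
> **(†1)** $\rho(I)+(n-|I|)>P$ for every proper subset $I$ of $[n]$.
>
> **(†2)** No nonzero simple function vanishes on all the patterns. If $\sum_kc_ks^L_k\in\{0,1\}$ on all the patterns, then $c$ is zero or a coordinate vector.
>
> **(†3)** Every sample activates some neuron in every layer.
>
> Then the samples identify the teacher.

Condition (†1) is the checksum. It forces a student that matches the labels to match the entire affine piece at every sample. The other two conditions let us read the layers from these pieces.

We now draw the teacher at random, standardizing each neuron's output before passing it on.

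> **(A2)** The inputs are independent $N(0,I_d)$ vectors. Put $y^0=x$, $w_0=d$, and $w_\ell=w$ for $\ell\geq1$. Each neuron $(\ell,k)$ independently draws $v\sim N(0,I_{w_{\ell-1}})$ and $\beta\sim\mathrm{Unif}[-1,1]$, and computes
> $$z^\ell_k=\beta+\frac{\langle v,y^{\ell-1}\rangle}{\sqrt{w_{\ell-1}}},\qquad y^\ell_k=\frac{(z^\ell_k)_+-\mu(\beta)}{\sigma(\beta)} .$$
> Here $\mu(\beta)$ and $\sigma(\beta)$ are the mean and standard deviation of $(\beta+N(0,1))_+$. The output is $f=z^{L+1}$, drawn in the same way.

Absorbing $\mu$ and $\sigma$ into the next layer gives an ordinary ReLU network. This change of variables is triangular and invertible, so the parameters have a density and A1 holds almost surely.

> **Theorem 2.** Fix $L\ge1$ and $C\ge1$. There are $\alpha,c>0$ with the following property. Let A2 hold, with $d,w$ sufficiently large and $\min\{d,w\}\ge\log^{25}(dw)$. If $L\ge2$, assume also that $w\le Cd$.
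>
> 1. If $P+1\le n\le(1+\alpha)P$, then with probability at least $1-e^{-c\log^2(dw)}$, every $P+1$ of the $n$ samples identify the teacher.
> 2. If $n\le P-1$, then almost surely the samples do not identify the teacher.

Thus hiding the patterns costs at most one sample beyond the parameter count. We do not decide the case $n=P$.

**Remark 1.** In part 1, let an adversary change $e\le(n-P-1)/2$ labels. A network that fits all but $e$ of the given labels fits at least $n-2e\ge P+1$ true labels, so it is equivalent to the teacher.

## Appendix A: Proofs

We write $\operatorname{td}$ for transcendence degree, over $\mathbb Q$ unless another field is indicated. We use the Jacobian criterion: the transcendence degree of rational polynomials evaluated at algebraically independent numbers equals the generic rank of their Jacobian. The generic rank of a polynomial matrix is at least its rank at any point. In particular, $\rho(I)$ is the transcendence degree of the teacher's affine pieces on $I$.

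A subspace is *defined over* a field if it has a basis with entries in that field. Primes denote the student's quantities.

### A.1 The checksum

**Lemma 1.** Let A1 hold and let a student fit all $n$ labels. Let $I$ be the set of samples at which it has the teacher's affine piece. Then $n-|I|\le P-\rho(I)$.

*Proof.* Rescale the student so that its hidden biases lie in $\{-1,0,1\}$. Its parameters then generate a field $K'$ with $\operatorname{td}K'\le P$. Let $K$ be the field generated by the teacher's parameters. The affine pieces on $I$ lie in both fields, so $\operatorname{td}(KK'/K)\le P-\rho(I)$.

For $i\notin I$, two different affine functions with coefficients in $KK'$ agree at $x_i$. Hence $x_i$ adds at most $d-1$ to the transcendence degree over $KK'$. By A1,
$$nd\le\operatorname{td}\big(KK'(x_1,\dots,x_n)/K\big)\le P-\rho(I)+nd-(n-|I|).\qquad\square$$

To bound ranks, we keep the patterns frozen and move the weights to a point where the Jacobian splits into blocks. Put
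$$\kappa_\ell=(L-\ell)(w^2-w).$$
Fix $1\le\ell\le L$ and a set $R$ of column indices of $W_\ell$. Choose disjoint, possibly empty, sets $\Gamma_r\subseteq[w]$ for $r\in R$. They must cover $[w]$ if $\ell<L$, and we take them all empty if $\ell=L$. Let $\mathcal M_r$ be the span of the monomials
$$\chi^\ell_m\quad(m\in[w]),\qquad s^\ell_k\cdots s^{j-1}_k\,\chi^j_m\quad(\ell<j\le L,\ k\in\Gamma_r,\ m\ne k).\tag{1}$$
Let $\mathcal M_0$ be the space of additive functions, with $\Gamma_0=\emptyset$. Let $\nu_r(I)$ be the dimension of the space of functions in $\mathcal M_r$ that vanish on the patterns of $I$.

**Lemma 2.** For any sets of samples $I_r$,
$$\operatorname{td}\{u^{\ell-1}_r(x_i):r\in R,\ i\in I_r\}\ \ge\ \kappa_\ell+|R|w-\sum_{r\in R}\nu_r(I_r).$$
Moreover, for $\ell=1$ and $R=[d]$, we have $\rho(I)\ge P-\sum_{r=0}^d\nu_r(I)$.

*Proof.* Evaluate the Jacobian at $W_{\ell+1}=\dots=W_L=I_w$ and $W_{L+1}=(1,\dots,1)$, with column $r$ of $W_\ell$ equal to the indicator of $\Gamma_r$. At this point $\delta^j_m=\chi^j_m$ for $j\ge\ell$.

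The derivatives of $u^{\ell-1}_r$ with respect to $W_\ell[m,r]$ and $W_j[m,k]$ are exactly the monomials (1). The derivatives of $u^{\ell-1}_{r'}$ with respect to the same parameters vanish for $r'\in R\setminus\{r\}$. Within each block the monomials are distinct and multilinear, hence linearly independent. There are $\kappa_\ell+|R|w$ of them in total, which proves the first claim.

The gradient does not depend on the biases, and the derivatives of the intercept with respect to them form a basis of $\mathcal M_0$. Including the intercepts therefore gives a block triangular matrix. Finally, $\kappa_1+dw+(Lw+1)=P$. $\square$

### A.2 From affine pieces to weights

Let $\Delta^\ell$ be the matrix with rows $\delta^\ell(x_i)$, let $\Delta^\ell_r$ be its $r$th column, and let $E^\ell$ be its column space. Let $S^\ell_r$ denote both the set of samples activating neuron $(\ell,r)$ and its indicator. Thus $\Delta^\ell$ is the matrix $\Delta^{\ell+1}W_{\ell+1}$, of rank at most $w$, seen through a hidden mask.

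Conditions (†2) and (†3) have three consequences.

- **(F1)** If $|\Gamma_r|\le g$ and $I$ is defined by prescribing at most two bits of layer $\ell-1$, or none, then $\nu_r(I)=0$.
- **(F2)** The columns of $\Delta^\ell$ are independent on every such $I$. The columns other than $j,r$ are independent on $\{s^\ell_j=s^\ell_r=0\}$. The columns of $[\Delta^1\cdots\Delta^{L+1}]$ are independent.
- **(F3)** The support of $\Delta^\ell_r$ is $S^\ell_r$, which is nonempty.

For F1, a nonzero member of $\mathcal M_r$ times the indicator of the prescribed bits is a nonzero simple function. For F2, specialize $\delta^\ell_m$ to $\chi^\ell_m$ and argue in the same way. For F3, condition (†3) makes each $u^\ell_r(x_i)$ a nonzero polynomial in the weights, and $s^\ell_r$ is simple.

We also need an upper bound for the student. Let $K'_\ell$ be the field generated by the ratios of nonzero entries within each column of $\Delta'^\ell,\dots,\Delta'^L$. Then $E'^\ell$ is defined over $K'_\ell$, and $K'_L=\mathbb Q$. A column of $\Delta'^\ell$ lies in $S'^\ell_r\circ E'^{\ell+1}$, which has dimension at most $w$. Its ratios therefore add at most $w-1$ to the transcendence degree over $K'_{\ell+1}$. Hence
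$$\operatorname{td}K'_\ell\le\kappa_\ell.\tag{2}$$

**Proof of Theorem 1.** By Lemma 1 and (†1), the student has the teacher's affine piece at every sample. We show by induction on $\ell$ that, after permuting the student's neurons,
$$\Delta'^\ell=\Delta^\ell\Lambda_\ell\quad\text{with $\Lambda_\ell$ diagonal and invertible.}\tag{3}$$
By F3, (3) implies $S^\ell_r\subseteq S'^\ell_r$.

*Step 1: $E'^\ell=E^\ell$.* Put $S^0_r=[n]$, and consider the vectors
$$a_r=S^{\ell-1}_r\circ\big(\Delta^\ell W_\ell[\cdot,r]\big),$$
one for each column of $W_\ell$. Each lies in $S^{\ell-1}_r\circ E'^\ell$. For $\ell=1$ this follows from equality of the gradients, and otherwise from (3) for layer $\ell-1$.

Fix a column $k$ and let $R$ consist of the others. We can choose the $\Gamma_r$ of size at most $g$, so Lemma 2 and F1 give
$$\operatorname{td}\mathbb Q(a_r:r\in R)\ge\kappa_\ell+|R|w.$$
On the other hand, (2) gives $\operatorname{td}K'_\ell(a_r:r\in R)\le\kappa_\ell+|R|w$. Hence $K'_\ell$ is algebraic over $\mathbb Q(a_r:r\in R)$.

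Let $K_0$ be the field of reals algebraic over the teacher's parameters other than $W_\ell[\cdot,k]$. It contains $K'_\ell$ and the entries of $\Delta^\ell$, and the entries of $W_\ell[\cdot,k]$ are algebraically independent over it. A linear form over $K_0$ that annihilates $S^{\ell-1}_k\circ E'^\ell$ annihilates $a_k$, and therefore annihilates each $S^{\ell-1}_k\circ\Delta^\ell_m$. Thus
$$S^{\ell-1}_k\circ E^\ell\subseteq S^{\ell-1}_k\circ E'^\ell .$$
The left side has dimension $w$ by F2, so equality holds and $\dim E'^\ell=w$.

It remains to glue these restrictions, in the spirit of [3]. Given $e'\in E'^\ell$, choose $e_k\in E^\ell$ agreeing with it on $S^{\ell-1}_k$. Any two $e_j,e_k$ agree on $S^{\ell-1}_j\cap S^{\ell-1}_k$, so they are equal by F2. The sets $S^{\ell-1}_k$ cover the samples by (†3), so $e'\in E^\ell$.

*Step 2: proof of (3).* If $\ell=L$, each student column is a multiple of a nonzero $0/1$ vector in the span of the $S^L_k$. Then (†2) gives (3).

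Let $\ell<L$, and let $H$ be the span of all but one of the columns of $\Delta'^\ell$. By the argument for (2), $H$ is defined over a field $K_H$ with
$$\operatorname{td}K_H\le\kappa_{\ell+1}+(w-1)^2.$$
Write $H=\{\Delta^\ell c:\langle p,c\rangle=0\}$, and suppose that $p$ has two nonzero entries $p_j,p_{j'}$.

For $r\ne j$, F2 shows that the vectors of $H$ vanishing on $\{s^\ell_j=s^\ell_r=0\}$ form the line through $\Delta^\ell_r-(p_r/p_j)\Delta^\ell_j$. This line is defined over $K_H$. Hence so is the line through its restriction to $I_r=\{s^\ell_r=1,s^\ell_j=0\}$, which is the vector $(u^\ell_r(x_i))_{i\in I_r}$. Using $j'$ in place of $j$ gives the same conclusion for $r=j$, with $I_j=\{s^\ell_j=1,s^\ell_{j'}=0\}$.

These $w$ vectors therefore have transcendence degree at most $\kappa_{\ell+1}+(w-1)^2+w$. Lemma 2 and F1, applied to layer $\ell+1$, give at least $\kappa_{\ell+1}+w^2$, a contradiction.

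Thus each such $H$ is spanned by all but one of the teacher's columns. Intersecting these hyperplanes $w-1$ at a time gives (3).

*Step 3: the parameters.* Put $\Lambda_0=I_d$ and $\Lambda_{L+1}=1$. Compare the gradients when $\ell=1$, and column $r$ of (3) for layer $\ell-1$ on the rows $S^{\ell-1}_r$ when $\ell\ge2$. By F2,
$$W'_\ell=\Lambda_\ell^{-1}W_\ell\Lambda_{\ell-1}\qquad(1\le\ell\le L+1).$$
Equality of the intercepts reads $\sum_\ell\Delta^\ell(\Lambda_\ell b'^\ell-b^\ell)=0$, so F2 gives $b'^\ell=\Lambda_\ell^{-1}b^\ell$.

If $\Lambda_1,\dots,\Lambda_{\ell-1}$ are positive, then $z'^\ell=\Lambda_\ell^{-1}z^\ell$. On a sample in $S^\ell_r\subseteq S'^\ell_r$, both $z^\ell_r$ and $z'^\ell_r$ are positive. So $\Lambda_\ell$ is positive too, and the networks are equivalent. $\square$

### A.3 The patterns of a random teacher

Assume the hypotheses of Theorem 2 and $P<n\le2P$, so that $dw\le n=O(dw)$. Put $\lambda=\log n$ and $t=\lceil\lambda^8\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\lambda^2)}$. Polynomially many such events hold simultaneously w.o.p.

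**Lemma 3.** Let $y$ be a Gaussian vector with at most $n$ coordinates, variances in $[1/2,2]$, and covariances at most $\lambda^{-11}$ in absolute value. Let $B$ be an interval with $\bar N=\sum_i\Pr(y_i\in B)\ge\lambda^6$. Then w.o.p. $\#\{i:y_i\in B\}=(1\pm1/\lambda)\bar N$.

*Proof.* Realize $y=y(1)$ by a Brownian motion with covariance $\Sigma=\operatorname{Cov}(y)$, started at $\mathbb Ey$. Put $\epsilon=n^{-3}$ and $\sigma_i^2=\Sigma_{ii}(1-\tau)+\epsilon^2$, and let $Z$ be an independent standard normal. Let $B'$ be $B$ enlarged or shrunk by $\lambda\epsilon$ at each end. Then
$$M_\tau=\sum_ip_i,\qquad p_i=\Pr\nolimits_Z\big(y_i(\tau)+\sigma_iZ\in B'\big),$$
is a martingale with $|M_0-\bar N|\le1$. The two versions of $M_1$ bound the desired count from above and below, up to an additive $1$.

By Itô's formula, $dM=\sum_ia_i\,dy_i$, where $\sigma_ia_i=\mathbb E_Z[Z\,\mathbf 1_{B'}(y_i(\tau)+\sigma_iZ)]$. Splitting at $|Z|=\lambda$ gives $\sigma_i|a_i|\le\min\{1,\lambda p_i+1/n\}$. Hence
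$$\frac{d\langle M\rangle}{d\tau}\le\frac{2(\lambda M+1)+\lambda^{-11}(\lambda M+1)^2}{(1-\tau)/2+\epsilon^2}.$$
The reciprocal of the denominator integrates to $O(\lambda)$. Until $|M-M_0|$ reaches $M_0/(2\lambda)$, the quadratic variation is therefore
$$O(\lambda^2M_0+\lambda^{-8}M_0^2)=O(\lambda^{-4}M_0^2).$$
By the exponential martingale inequality, that level is reached with probability $e^{-\Omega(\lambda^2)}$. $\square$

A neuron has far fewer weights than there are samples, so its bits are dependent. However, a coarse view of its weights leaves only a few bits undecided, and those can be made independent.

**Lemma 4.** Let $2t\le m\le n$ and $z\sim N(\beta\mathbf 1,\Sigma)$ in $\mathbb R^m$, with $|\beta|\le1$ and $\|\Sigma-I\|_{\max}\le\lambda^{-11}$. On an extended probability space there are a random variable $\omega$, a set $T(\omega)\subseteq[m]$ of *free* coordinates, and a bit vector $\tilde s$ such that:

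- (a) $\tilde s=\mathbf 1[z>0]$ w.o.p.
- (b) Given $\omega$, the bits of $\tilde s$ are independent, and each free bit takes each value with probability at least $c_0$.
- (c) For each fixed $A$ with $|A|\ge m/\lambda$, w.o.p. $|T\cap A|\ge c_0t|A|/m$.

Here $c_0>0$ is an absolute constant.

*Proof.* Put $\eta=t/m$. Write $z=y+\eta\xi$ with independent $y\sim N(\beta\mathbf 1,(1-\eta^2)\Sigma)$ and $\xi\sim N(0,\Sigma)$. Let $V=\{i:|y_i|\le\eta\lambda\}$. By Lemma 3, w.o.p. $|V|\le\lambda^{10}$. If this fails, set $\omega=y$, $T=\emptyset$ and $\tilde s=\mathbf 1[y>0]$.

Otherwise $\Sigma_{V,V}\succeq I/2$. Given $y$, we may then write $\xi_V=\xi'+\zeta/2$, with $\xi'$ centered Gaussian and $\zeta$ an independent standard Gaussian vector. Set
$$\omega=(y,\xi'),\qquad T=\{i:|y_i|\le\eta,\ |\xi'_i|\le1\}.$$
Let $\tilde s_i$ be $\mathbf 1[z_i>0]$ on $V$ and $\mathbf 1[y_i>0]$ elsewhere.

Claim (a) holds because $\max_i|\xi_i|<\lambda$ w.o.p. Given $\omega$, each bit in $V$ depends only on its own $\zeta_i$, and a free bit follows the sign of $\zeta_i$ when $|\zeta_i|>4$. This gives (b). For (c), apply Lemma 3 to $y$ on $A$ with the interval $[-\eta,\eta]$, and then to $\xi'$ on the resulting coordinates with the interval $[-1,1]$. Both expected counts are $\Omega(\eta|A|)=\Omega(\lambda^7)$. $\square$

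Say that an additive function *involves* a chain if some tail of that chain has a nonzero coefficient.

**Lemma 5.** For every fixed $r_0$ and $\varepsilon>0$ there is a constant $q_0=q_0(\varepsilon,L)$ such that w.o.p. (†3) and the following statements hold.

- **(B1)** In every interval $J\subseteq[n]$ of length at least $2t$, conditionally on any assignment of at most $r_0$ bits, each other bit takes each value with frequency at least $1/10$.
- **(B2)** Every additive function involving at least $q_0$ chains vanishes on at most $2\varepsilon n$ samples.
- **(B3)** The first-layer patterns of any $m$ samples, with $2t\le m\le w$, have rank at least $m/2$.

We will twice use a consequence of B1. A *cylinder* is the set of samples on which some given bits take given values.

**(S)** *Given $\varepsilon$ and $h$, there are constants $b,\varepsilon'>0$ with the following property, once $r_0$ is large enough. Let $Y\subseteq J$ with $|Y|\ge\varepsilon|J|$. Among any cylinders on pairwise disjoint sets of at most $h$ bits, fewer than $b$ meet $Y$ in at most $\varepsilon'|J|$ samples.*

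Indeed, B1 shows that at most a fraction $(1-10^{-h})^b$ of $J$ avoids $b$ such cylinders. Choose $b$ to make this at most $\varepsilon/3$, and put $\varepsilon'=\varepsilon/(3b)$.

*Proof of Lemma 5.* Condition on all the $\beta$'s. Let $\Sigma^\ell_{ij}=\langle y^\ell(x_i),y^\ell(x_j)\rangle/w_\ell$. Given the inputs and the earlier layers, the vectors $(z^\ell_k(x_i))_i$ are independent over $k$, with laws $N(\beta\mathbf 1,\Sigma^{\ell-1})$.

We first claim that w.o.p.
$$\|\Sigma^\ell-I\|_{\max}=O\big(\lambda/\sqrt{\min\{d,w\}}\big)\le\lambda^{-11}\qquad(0\le\ell\le L).$$
For $\ell=0$ this is Bernstein's inequality. Inductively, $\Sigma^\ell_{ij}$ is an average of $w$ independent subexponential variables. Their means would equal $I_{ij}$ if $\Sigma^{\ell-1}$ were the identity. Couple with that case through the square root of the relevant covariance matrix, which has size at most $2$. Since the standardized ReLUs are uniformly Lipschitz, the means change by $O(\|\Sigma^{\ell-1}-I\|_{\max})$. Bernstein's inequality completes the induction.

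Lemmas 3 and 4 therefore apply to every hidden neuron. A given sample leaves a given layer inactive with conditional probability at most $0.9^w$, which proves (†3).

*Proof of B1.* Reveal the prescribed neurons in order of their layers. Apply Lemma 3 to each, on the samples of $J$ that satisfy the earlier prescriptions. The frequency of the assignment is $1+o(1)$ times the product of the normal probabilities $\Phi(\pm\beta)$, each of which exceeds $0.15$. Take ratios and a union bound.

*Proof of B3.* Fix the $m$ samples. In a subspace of $\mathbb R^m$ of dimension at most $m/2$, some set of at least $m/2$ coordinates is determined by the others. This is Odlyzko's observation [15]. By Lemma 4, w.o.p. $\Omega(t)$ of these coordinates are free. Hence a neuron's bit vector lies in a given such subspace with probability at most $p=e^{-\Omega(\lambda^2)}$.

If the rank is below $m/2$, then at least $w/2$ neurons fall in the span of their predecessors. This has probability at most $2^wp^{w/2}$, while there are at most $(n+1)^w$ sets of samples.

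*Proof of B2.* Condition on the inputs and the first $L-1$ layers, with B1 holding for their bits. An additive function involving the chains in $Q$ has the form
$$F=\text{constant}+\sum_{k\in Q}s^L_k\psi_k,$$
where $\psi_k$ is a nonzero function of the lower bits of chain $k$. Choose assignments $\gamma_k$ with $\psi_k(\gamma_k)\ne0$, and say that $F$ has *type* $(Q,\gamma)$. Let $A_k$ be the cylinder of $\gamma_k$. There are $e^{O(q\lambda)}$ types with $|Q|=q$.

Fix $q\ge q_0$. Partition $[n]$ into intervals with lengths between $m_0$ and $2m_0$, where $m_0=\max\{2t,\lceil q\lambda^2\rceil\}\le n$. Work in one interval, of length $m$, and apply Lemma 4 independently to each neuron of layer $L$. By part (a), we may replace all their bits by $\tilde s$ at once, before choosing a type.

Fix a type. Call a sample *rich* if it belongs to $T_k\cap A_k$ for at least $r$ indices $k\in Q$. We use the Erdős–Littlewood–Offord inequality [16]: a combination of $r$ independent fair bits with nonzero coefficients takes any given value with probability $O(r^{-1/2})$. A free bit can be generated by tossing a fair coin with probability $2c_0$. So, given the $\omega_k$, a fixed $F$ of this type vanishes at a rich sample with probability at most $\theta=O(r^{-1/2})$. Choose the constant $r$ so that $2\theta^{\varepsilon/2}\le1/e$.

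We first show that most samples are rich. Reveal the $\omega_k$ one at a time, and let $Y$ be the set of samples not yet known to be rich. While $|Y|\ge\varepsilon m$ and fewer than $3q/4$ steps have been made, (S) provides an unrevealed $k$ with $|Y\cap A_k|>\varepsilon'm$, provided $q_0\ge4b$. Reveal this $\omega_k$. By Lemma 4(c), w.o.p. the step *succeeds*, meaning that $|T_k\cap Y\cap A_k|\ge c_0\varepsilon't$.

Each sample is counted at most $r$ times. For large $q_0$ and $n$, the number of successes is therefore at most
$$\frac{rm}{c_0\varepsilon't}=O(1+q/\lambda^6)\le q/4.$$
Unless at least $q/2$ steps fail, the process stops with $|Y|<\varepsilon m$. The exception has probability $e^{-\Omega(q\lambda^2)}$, which survives a union bound over types.

Now condition on all the $\omega_k$, so that different samples have independent bits. Functions of the given type are linear in $Lq+1$ features. Suppose that one vanishes on a set $G$ of at least $\varepsilon m$ rich samples. Choose $G_0\subseteq G$, with $|G_0|\le Lq+1\le\varepsilon m/2$, whose feature vectors span those of $G$. Every function of the type that vanishes on $G_0$ then vanishes on $G$.

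For each candidate $G_0$, reveal its bits and select one function of the type vanishing there, if one exists. It vanishes on $\varepsilon m/2$ further rich samples with probability at most $2^m\theta^{\varepsilon m/2}\le e^{-m}$. There are $e^{O(q\lambda)}$ choices of the type and of $G_0$, and $m\ge q\lambda^2$.

Thus w.o.p. every such $F$ has at most $2\varepsilon m$ zeros in the interval. Take a union bound over the intervals and over $q$, and add the counts. $\square$

**Proof of Theorem 2, part 1.** We work on the event of Lemma 5, applied with finitely many choices of constants.

*Condition (†2).* Let $F\ne0$ be simple. Fix an assignment of its distinguished chains under which it is a nonzero additive function. By B1, this cylinder contains at least $a n$ samples, where $a=10^{-L(g+2)}$. Take $q_0$ from B2 with $\varepsilon=a/4$.

If the additive function involves at least $q_0$ chains, then $F$ is nonzero on at least $an/2$ samples. Otherwise $F$ is nonzero on a cylinder with at most $L(g+2+q_0)$ bits, which has constant density by B1.

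Similarly, let $c$ be neither zero nor a coordinate vector. If $c$ has at least $q_0$ nonzero entries, then B2 shows that $\sum_kc_ks^L_k\in\{0,1\}$ on at most $an$ samples. Otherwise some assignment of fewer than $q_0$ bits gives a value outside $\{0,1\}$, and B1 applies.

Hence there is a constant $\alpha\in(0,1)$ such that (†2) survives the deletion of any $\alpha n$ samples. Let $n\le(1+\alpha)P$. Then every $P+1$ samples satisfy (†2) and (†3).

*Condition (†1).* For sets of $P+1$ samples, it suffices to prove that $\rho(I)\ge\min\{P,|I|\}$ for all $I\subseteq[n]$. We use Lemma 2 with $\ell=1$, $R=[d]$ and $|\Gamma_r|\le g$, and distinguish three cases.

(i) Let $|I|\ge(1-\alpha)n$. Every member of every $\mathcal M_r$ is simple, so all the $\nu_r(I)$ vanish and $\rho(I)\ge P$.

(ii) Let $dw/2<|I|<(1-\alpha)n$. Then $|I|/n$ is bounded below by a constant. Take $b,\varepsilon'$ from (S), with $h=gL$. Call $r$ *bad* if some assignment of the chains in $\Gamma_r$ occurs on at most $\varepsilon'n$ samples of $I$. Fewer than $b$ indices are bad, and each has $\nu_r(I)=O(w)$.

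Suppose $r$ is not bad, and fix an assignment of $\Gamma_r$. The members of $\mathcal M_r$ that vanish on $I$ restrict to a linear space of additive functions, each with more than $\varepsilon'n$ zeros. By B2, each involves $O(1)$ chains. A generic member involves every chain that any member involves, so the space has dimension $O(1)$. There are at most $2^{gL}$ assignments, so $\nu_r(I)=O(1)$. Altogether,
$$\rho(I)\ge P-O(d+w)\ge(1-\alpha^2)P\ge(1-\alpha)n>|I|.$$

(iii) Let $1\le|I|\le dw/2$. Differentiating the gradients with respect to $W_1$ shows that $\rho(I)$ is at least $d$ times the rank of $\Delta^1$ on $I$. Set all later weights to $1$. By (†3), each $\delta^1(x_i)$ becomes a nonzero multiple of $s^1(x_i)\ne0$. If $|I|<2t$, this gives $\rho(I)\ge d\ge|I|$. Otherwise B3 gives $\rho(I)\ge d\min\{|I|,w\}/2\ge|I|$.

Theorem 1 now applies to every set of $P+1$ samples. $\square$

**Proof of Theorem 2, part 2.** Rescale the teacher so that its hidden biases are $\pm1$. Its other $P$ parameters remain algebraically independent over the inputs. No preactivation is zero, so near the teacher the labels are polynomials in these parameters.

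The Jacobian of the labels attains its generic rank at the teacher, and thus has constant rank nearby. That rank is at most $n<P$, so the constant rank theorem gives a curve of networks with the same labels. Only finitely many networks with hidden biases $\pm1$ are equivalent to the teacher. $\square$

## Appendix B: More about the Assumptions

Some balance condition is necessary. If a neuron is active on no more samples than its fan-in, its weights and bias can be perturbed without changing any label. The standardization in A2 keeps every neuron active on a constant fraction of the samples. It restricts only the teacher, and Theorem 1 does not need it.

We used Gaussian inputs only to obtain A1 and the bound on $\|\Sigma^0-I\|_{\max}$. Theorem 2 therefore holds for any inputs that are independent of the teacher, have a joint density, and satisfy that bound w.o.p.

The checksum relies on exact labels. We make no claim about stability under noise that affects every label.
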